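\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\ep}{\varepsilon}

\begin{document}

\title{Recovering a consultant from the investor's thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textsc{Abstract}:
\begin{quote}
An investor who must choose between two projects can buy any number of signals from a consultant, at a fixed cost per signal. We ask what her behavior reveals about him. We show that it suffices to know at which priors and costs she consults him at all: her two stopping thresholds, as functions of the cost, determine the consultant up to Blackwell equivalence, whatever his signal space. If he has finitely many signals, the value function at one generic small cost also determines him, unless he is both revealing and sometimes silent. With several consultants identification fails: a consultant with two grades of evidence for each state has the same value, at every prior and every cost, as a set of three inferior consultants.
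\end{quote}

\section{Introduction}

An outside observer can often see whether a decision maker pays for advice, but not the advice itself. The partners of a fund see whether its manager commissioned an expert's report before investing. An insurer sees whether a doctor ordered a test before choosing a treatment. It is natural to ask how much such observations reveal about the source of information.

We study this question in the investment problem of Cornfeld, Lehrer, and Solan (2024). There are two states of nature and two investments, each profitable in one state. Before investing, the investor may repeatedly buy conditionally independent signals from consultants, at a cost $c$ per signal. She buys information as long as her belief lies between two thresholds, $p_L(c)$ and $p_R(c)$. In the last example of their paper, Cornfeld, Lehrer, and Solan find two different consultants with the same value on an open set of priors and costs, and conclude that the value does not single out the investment problem. This leaves open which data, if any, do single it out.

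If only one signal could be bought, the answer would be classical. The investor's willingness to pay would be linear in the distribution of her posterior, and two differentiations with respect to the prior would recover that distribution. When she can return to the consultant, the dependence is nonlinear, and several weak signals can stand in for a strong one. This is what drives the example just mentioned.

Our main result is that a single consultant is nevertheless identified, and by very coarse data. Two consultants who induce the same thresholds at every cost are Blackwell equivalent. One does not need to observe the value, the number of consultations, or the investment chosen, and no assumption on the signals is needed. The result has an exact local form. The thresholds at costs above $c_0$ determine the distribution of the log-likelihood ratio of a signal, truncated at the distance between the thresholds at $c_0$, and they determine nothing more.

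We then fix the cost and let only the prior vary. For a consultant with finitely many signals, and for all but countably many small costs, the value function determines the consultant if and only if he is not both revealing and sometimes silent.

Finally, we turn to sets of consultants. If a consultant has at least two grades of evidence in favor of each state, then three other consultants, each inferior to him, together yield exactly his value at every prior and every cost. If he has only one grade of evidence for each state, as do the estimators and revealers of Cornfeld, Lehrer, and Solan, then every finite set of consultants that yields his value contains him.

\paragraph{Related literature}
With one consultant, the investment problem is the sequential testing problem of Wald (1945), Wald and Wolfowitz (1948), and Arrow, Blackwell, and Girshick (1949). The choice among experiments was studied by Chernoff (1959). This literature takes the experiment as given. Its uniqueness results, such as that of Weiss (1956), recover the thresholds from the error probabilities. Equivalence of experiments in static problems is due to Blackwell (1953). Li and Liu (2026) compare experiments under sequential sampling at small costs, and show that the ranking is generically governed by Kullback--Leibler divergences, which are two numbers when there are two states. Similarly, the leading behavior of the thresholds at small costs involves a single constant (Lorden, 1977). Such asymptotics cannot identify an experiment.

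The closest results concern inverse optimal stopping. Ekstr\"om and Hobson (2011) and Hobson and Klimmek (2010) construct a diffusion from the values of a family of stopping problems, and Klimmek (2013) uses the values together with the thresholds. Kruse and Strack (2019) and Pattanayak and Krishnamurthy (2020) recover payoffs or costs, and not the process. Here the process has arbitrary jumps, and our main result uses the thresholds alone. Kwa\'snicki (2020) determines a random walk from different data, namely the restrictions of all its marginal distributions to a half-line. We are not aware of an earlier result that recovers an experiment from the optimal thresholds.

Two ideas are borrowed. Recovering an unknown function on a growing interval is a standard strategy in inverse spectral theory, and the local form of Theorem~\ref{thm:thresholds} is analogous to the local uniqueness theorem of Simon (1999). Lemma~\ref{lem:GS} is a version of the formula of Gohberg and Semencul (1972) for the inverse of a Toeplitz matrix.

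\paragraph{The structure of the paper}
Section~\ref{sec:model} describes the model, and Section~\ref{sec:basic} develops the tools used throughout. Section~\ref{sec:thresholds} proves that the thresholds identify the consultant. Section~\ref{sec:onecost} treats a single cost, and Section~\ref{sec:sets} treats sets of consultants.

\section{The Model and the Main Results}

\subsection{The Model}\label{sec:model}

The state of nature is $r$ with probability $p$ and $\ell$ with probability $1-p$. Investment $R$ pays $u_R>0$ in state $r$, investment $L$ pays $u_L>0$ in state $\ell$, and each pays $0$ in the other state. These payoffs are fixed throughout, with $\max\{u_R,u_L\}=1$.

A \emph{consultant} $j$ is a pair of distinct probability distributions $P^j_r,P^j_\ell$ on a measurable space of signals, not necessarily finite. An investor with access to a finite set $J$ of consultants decides at each stage whether to invest, which ends the problem, or to pay $c>0$ for a signal from some $j\in J$. In state $\omega$ this signal has distribution $P^j_\omega$, independently of the past. The \emph{value} $V_J(p,c)$ is the supremum over strategies of the expected gain minus the expected payments. We write $V_j$ for $V_{\{j\}}$.

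Let $Z=\ln(dP^j_r/dP^j_\ell)\in[-\infty,\infty]$ be the log-likelihood ratio of a signal. We disregard signals that occur in neither state. A signal is \emph{silent} if $Z=0$, and it \emph{reveals} the state if $Z=\pm\infty$. A consultant is \emph{revealing} if $P^j_r(Z=\infty)>0$ and $P^j_\ell(Z=-\infty)>0$. Two consultants are \emph{equivalent} if, in each state, their log-likelihood ratios have the same distribution. This is Blackwell equivalence, and equivalent consultants have the same value.

\begin{definition}
The \emph{consultation region} of $j$ at cost $c$ is
\[ C_j(c)=\bigl\{p : V_j(p,c)>\max\{pu_R,(1-p)u_L\}\bigr\}. \]
His \emph{reservation cost} at the prior $p\in(0,1)$ is $\pi_j(p)=\sup\{c: p\in C_j(c)\}$.
\end{definition}

\subsection{Fundamental properties of the loss function}\label{sec:basic}

It is convenient to work with the loss relative to full information,
\[ \Lambda_J(p,c)=pu_R+(1-p)u_L-V_J(p,c). \]
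Investing at once gives the loss $\Lambda_0(p)=\min\{pu_R,(1-p)u_L\}$, which has a kink at $p^*=u_L/(u_R+u_L)$. For a function $\Phi$ on $[0,1]$, let $E_j\Phi(p)$ be the expectation of $\Phi$ at the posterior, when $j$ is consulted once at belief $p$.

We use the following standard facts (Arrow, Blackwell, and Girshick, 1949; Cornfeld, Lehrer, and Solan, 2024, Lemma~1). If $\Phi$ is concave, then $E_j\Phi$ is concave and $E_j\Phi\le\Phi$. The loss is concave in $p$, is concave and nondecreasing in $c$, satisfies $0\le\Lambda_J\le\Lambda_0$, and solves Bellman's equation
\begin{equation}\label{eq:bellman}
\Lambda_J=\min\Bigl\{\Lambda_0,\ \min_{j\in J}\,(c+E_j\Lambda_J)\Bigr\}.
\end{equation}

A change of variables turns $E_j$ into a convolution. Put
\[ x=\ln\frac{p}{1-p},\qquad \widehat\Phi(x)=\frac{\Phi(p)}{\sqrt{p(1-p)}}. \]
Affine functions become linear combinations of $e^{x/2}$ and $e^{-x/2}$, and the constant $1$ becomes $h(x)=e^{x/2}+e^{-x/2}$. Moreover, $\widehat\Lambda_0(x)=\sqrt{u_Ru_L}\,e^{-|x-x^*|/2}$, where $x^*=\ln(u_L/u_R)$. Define a measure $\nu_j$ on $\dR$ by
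\[ \nu_j(dz)=e^{z/2}P^j_\ell(Z\in dz)=e^{-z/2}P^j_r(Z\in dz). \]
It determines $j$ up to equivalence, because the remaining probability lies at $+\infty$ in state $r$ and at $-\infty$ in state $\ell$. Since $P_r^j\ne P_\ell^j$, the Cauchy--Schwarz inequality gives $\nu_j(\dR)<1$. Hence
\[ U_j=\sum_{n\ge0}\nu_j^{*n} \]
is a finite measure. If $0\le\Phi\le\Lambda_0$, then Bayes' rule gives
\[ \widehat{E_j\Phi}=T_j\widehat\Phi,\qquad\text{where}\quad T_jF(y)=\int F(y+z)\,\nu_j(dz). \]

We write $F_j$ for $\widehat{\Lambda}_j$, leaving the cost implicit, and we set
\[ \bar c_j=\Lambda_0(p^*)-E_j\Lambda_0(p^*),\qquad f_j(w)=\int e^{-|w-z|/2}\,\nu_j(dz). \]
The function $f_j$ is continuous, and
\begin{equation}\label{eq:cbar}
\bar c_j\,h(x^*)=\sqrt{u_Ru_L}\,\bigl(1-f_j(0)\bigr)>0.
\end{equation}
The proof of the following lemma is routine, and we defer it to Appendix~\ref{app}.

\begin{lemma}\label{lem:basic}
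\begin{itemize}
\item[(i)] $\Lambda_J(\cdot,c)$ is the only solution of \eqref{eq:bellman} that lies between $0$ and $\Lambda_0$.
\item[(ii)] If $c\ge\bar c_j$, then $C_j(c)$ is empty. If $c<\bar c_j$, then $C_j(c)=(p_L,p_R)$ with $0<p_L<p^*<p_R<1$. Let $a<b$ be the log-odds of $p_L$ and $p_R$, and let $I=[a,b]$. Then
\begin{equation}\label{eq:F}
F_j=u_Re^{x/2}\ \text{ on }(-\infty,a],\qquad F_j=ch+T_jF_j\ \text{ on }I,\qquad F_j=u_Le^{-x/2}\ \text{ on }[b,\infty).
\end{equation}
\item[(iii)] The thresholds are continuous and strictly monotone in $c$, and the width $d_j(c)=b-a$ is a decreasing bijection from $(0,\bar c_j)$ onto $(0,\infty)$.
\item[(iv)] Let $c<\bar c_j$. A consultant $k$ satisfies $V_k(\cdot,c)=V_j(\cdot,c)$ if and only if $T_kF_j=T_jF_j$ on $I$.
\end{itemize}
\end{lemma}

In particular, $C_j(c)=\{p:\pi_j(p)>c\}$. Knowing the reservation cost at every prior is thus the same as knowing the thresholds at every cost.

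All our identification results rest on the fact that the loss has a kink at each threshold. For $c<\bar c_j$, define the \emph{curvature measure} $\kappa=F_j/4-F_j''$, in the sense of distributions. Write $T_j\kappa(B)=\int\kappa(B+z)\,\nu_j(dz)$ and $\theta=e^{-|x^*|/2}$.

\begin{lemma}\label{lem:kappa}
The measure $\kappa$ is nonnegative, is carried by $I$, and has mass at most $1$. There are $\alpha,\beta\in[c\theta,1]$ such that
\begin{equation}\label{eq:kappa}
\kappa=\alpha\delta_a+\beta\delta_b+\mathbf 1_I\,T_j\kappa .
\end{equation}
Moreover, for every Borel set $B$ and every consultant $k$,
\begin{equation}\label{eq:bound}
\kappa(B)\le U_j(a-B)+U_j(b-B),\qquad T_kF_j(y)=\int f_k(x-y)\,\kappa(dx).
\end{equation}
\end{lemma}

\begin{proof}
For smooth $\Phi$ we have $\widehat\Phi/4-\widehat\Phi''=-h^{-3}\Phi''(p)$. Hence $\kappa\ge0$ by concavity of $\Lambda_j$, and $\kappa$ vanishes outside $I$ by \eqref{eq:F}. The function $e^{-|x|/2}$ has curvature $\delta_0$, and the only bounded solution of $F''=F/4$ is zero. Therefore
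\[ F_j(y)=\int e^{-|x-y|/2}\,\kappa(dx), \]
which gives the second formula in \eqref{eq:bound}. Taking $y\le a$ and $y\ge b$ yields $\int e^{-x/2}d\kappa=u_R$ and $\int e^{x/2}d\kappa=u_L$. Thus $\kappa(I)\le\sqrt{u_Ru_L}\le1$.

The function $H=ch+T_jF_j-F_j$ vanishes on $I$ and has curvature $T_j\kappa-\kappa$. This gives \eqref{eq:kappa} with $\alpha=-H'(a-)$ and $\beta=H'(b+)$. To the left of $a$, $H$ is the transform of $c+E_j\Lambda_j(p)-pu_R$. This function is concave, equals $c$ at $0$, and vanishes at $p_L$, so it is at least $c(1-p/p_L)$ on $[0,p_L]$. It follows that
\[ \alpha\ge c\sqrt{(1-p_L)/p_L}=ce^{-a/2}\ge c\theta. \]
Likewise, $\beta\ge ce^{b/2}\ge c\theta$. Both numbers are at most $\kappa(I)\le1$. Iterating \eqref{eq:kappa} and using $\nu_j(\dR)<1$ gives the first formula in \eqref{eq:bound}.
\end{proof}

\subsection{Identification from the thresholds}\label{sec:thresholds}

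When the width of the consultation region is $d$, a signal with $|Z|\ge d$ ends the consultation from any belief in the region. The investor then cares only about the direction of such a signal. The next result says that this is all that her thresholds conceal.

\begin{theorem}\label{thm:thresholds}
Let $j$ and $k$ be consultants, let $0<c_0<\bar c_j$, and let $D=d_j(c_0)$. The following statements are equivalent.
\begin{itemize}
\item[(i)] $C_j(c)=C_k(c)$ for every $c\ge c_0$.
\item[(ii)] In each state, $\max\{-D,\min\{Z,D\}\}$ has the same distribution for $j$ and for $k$.
\item[(iii)] $V_j(p,c)=V_k(p,c)$ for every $p$ and every $c\ge c_0$.
\end{itemize}
Consequently, $\pi_j=\pi_k$ if and only if $j$ and $k$ are equivalent.
\end{theorem}

\begin{proof}
Let $\Delta=f_j-f_k$. For $|w|\le D$,
\[ f_j(w)=\int_{(-D,D)}e^{-|w-z|/2}\,\nu_j(dz)+e^{w/2}P^j_\ell(Z\ge D)+e^{-w/2}P^j_r(Z\le-D), \]
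and $f_j/4-f_j''=\nu_j$. So the restriction of $f_j$ to $[-D,D]$ determines, and is determined by, the restriction of $\nu_j$ to $(-D,D)$ and the two displayed probabilities. These data also determine $P^j_r(Z\ge D)$ and $P^j_\ell(Z\le -D)$, since the total probability is $1$ in each state. Hence (ii) holds if and only if $\Delta=0$ on $[-D,D]$.

Assume (ii). By \eqref{eq:cbar} we have $\bar c_j=\bar c_k$, so the values agree for $c\ge\bar c_j$. For $c_0\le c<\bar c_j$, the interval $I$ has length at most $D$. By \eqref{eq:bound}, $T_jF_j=T_kF_j$ on $I$, and Lemma~\ref{lem:basic}(iv) gives (iii). Clearly (iii) implies (i). We now assume (i) and show that $\Delta=0$ on $[-D,D]$.

\emph{Step 1: Each cost gives two linear equations for $\Delta$.}
Statement (i) implies $\bar c_j=\bar c_k$, so $\Delta(0)=0$ by \eqref{eq:cbar}. Fix $c\in[c_0,\bar c_j)$. The two consultants have the same interval $I$, and $W=F_j-F_k$ vanishes outside $(a,b)$. Let $\kappa$ be the curvature measure of $F_j$. By \eqref{eq:F} and \eqref{eq:bound}, for $y\in I$,
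\[ W(y)=(T_j-T_k)F_j(y)+T_kW(y)=\int\Delta(x-y)\,\kappa(dx)+T_kW(y). \]
For $v\in I$, define a measure $g_v$ on $I$ by
\[ g_v(B)=\sum_{n\ge0}\nu_k^{\otimes n}\Bigl\{(z_1,\dots,z_n):\ v+z_1+\dots+z_i\in I\text{ for all }i\le n,\ \ v+z_1+\dots+z_n\in B\Bigr\}. \]
Then $g_v(\{v\})\ge1$ and $g_v(B)\le U_k(B-v)$. Iterate the equation for $W$; the remainder tends to $0$ because $\nu_k(\dR)<1$. Since $W(a)=W(b)=0$, we obtain
\begin{equation}\label{eq:key}
\iint_{I\times I}\Delta(x-y)\,\kappa(dx)\,g_v(dy)=0\qquad\text{for }v=a\text{ and }v=b.
\end{equation}

\emph{Step 2: The interval on which $\Delta$ vanishes cannot end before $D$.}
Let $d_0=\sup\{d\ge0:\Delta=0\text{ on }[-d,d]\}$, and suppose that $d_0<D$. For $0<\ep<D-d_0$, put
\[ N_\ep=\{z:0<|z|\le\ep\}\cup\{z:d_0<|z|\le d_0+\ep\},\qquad \eta(\ep)=U_j(N_\ep)+U_k(N_\ep). \]
The sets $N_\ep$ decrease to the empty set as $\ep\downarrow 0$, so $\eta(\ep)\to0$.

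The maximum $M$ of $|\Delta|$ on $[-d_0-\ep,d_0+\ep]$ is positive. It is attained at $d$ or at $-d$ for some $d\in(d_0,d_0+\ep]$. By Lemma~\ref{lem:basic}(iii), there is a cost $c\in(c_0,\bar c_j)$ with $b-a=d$. We apply \eqref{eq:key} at this cost.

Suppose that $|\Delta(d)|=M$, and take $v=a$. The pair $(x,y)=(b,a)$ has mass at least $\beta\ge c_0\theta$, so its contribution to \eqref{eq:key} is at least $c_0\theta M$ in absolute value. Pairs with $|x-y|\le d_0$ contribute nothing. On the remaining pairs $|\Delta(x-y)|\le M$, and these pairs are of two kinds.
\begin{itemize}
\item Pairs with $y\ne a$. If $x-y>d_0$, then $0<y-a<\ep$. If $y-x>d_0$, then $d_0<y-a\le d$. In both cases $y-a\in N_\ep$, so these pairs have mass at most $\kappa(I)U_k(N_\ep)\le\eta(\ep)$.
\item Pairs with $y=a$ and $x\ne b$. Here $d_0<x-a<d$, so both $a-x$ and $b-x$ lie in $N_\ep$. By \eqref{eq:bound}, these pairs have mass at most $2U_k(\dR)\eta(\ep)$.
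\end{itemize}
Dividing by $M$, we conclude from \eqref{eq:key} that
\[ c_0\theta\le\bigl(1+2U_k(\dR)\bigr)\eta(\ep). \]
If $|\Delta(-d)|=M$, the same inequality follows by taking $v=b$ and isolating the pair $(x,y)=(a,b)$. Letting $\ep\to0$ gives a contradiction. Thus $d_0\ge D$, and (ii) holds.

The last assertion follows by letting $c_0\to0$, so that $D\to\infty$.
\end{proof}

\begin{remark}
A consultant who is more informative than $j$ in Blackwell's sense has a weakly higher reservation cost at every prior. By Theorem~\ref{thm:thresholds}, if he is not equivalent to $j$, then his reservation cost is strictly higher at some prior. Every strict improvement in the advice is therefore visible in the decision whether to seek advice at all.
\end{remark}

The following example shows that both thresholds are needed.

\begin{example}
Fix $t\in(0,1)$. Let $j$ be any consultant who reveals the state $\ell$ with probability $t$ in that state, and whose other signals all have $Z\ge0$. By \eqref{eq:F}, $T_jF_j(b)=(1-t)u_Le^{-b/2}$, and hence
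\[ p_R(c)=1-\frac{c}{t\,u_L}\qquad\text{for all }c<\bar c_j=t\,u_L(1-p^*). \]
There is a continuum of nonequivalent consultants of this kind, and they all have the same upper threshold at every cost.
\end{example}

\subsection{Identification from a single cost}\label{sec:onecost}

In this section the cost is fixed, and the value is observed at every prior. One ambiguity is easy to describe: a consultant can be made to speak more often, provided that his strongest signals are made less accurate.

\begin{lemma}\label{lem:scale}
Let $c<\bar c_j$ and $d=d_j(c)$. Suppose that $\delta_0-\nu_k=\lambda(\delta_0-\nu_j)$ on $(-d,d)$ for some $\lambda>0$. Then $V_k(\cdot,c)=V_j(\cdot,c)$ if and only if
\begin{equation}\label{eq:tails}
\begin{aligned}
P^k_\ell(Z\ge d)&=\lambda P^j_\ell(Z\ge d)+(\lambda-1)c/u_L,\\
P^k_r(Z\le-d)&=\lambda P^j_r(Z\le-d)+(\lambda-1)c/u_R.
\end{aligned}
\end{equation}
\end{lemma}

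\begin{proof}
By \eqref{eq:F}, for $y\in I$ and $i\in\{j,k\}$,
\[ (F_j-T_iF_j)(y)=\int_{(-d,d)}F_j(y+z)\,(\delta_0-\nu_i)(dz)-u_Le^{-y/2}P^i_\ell(Z\ge d)-u_Re^{y/2}P^i_r(Z\le-d). \]
For $i=j$ this equals $ch(y)$. By Lemma~\ref{lem:basic}(iv), the values agree if and only if it also equals $ch(y)$ for $i=k$. Subtract $\lambda$ times the expression for $j$ from the expression for $k$, and compare the coefficients of $e^{-y/2}$ and $e^{y/2}$.
\end{proof}

We will show that at most costs there is no other ambiguity. Let $\nu$ be a purely atomic measure of mass less than $1$. The \emph{weight} of a path $x_0,\dots,x_n$ is $\prod_{i=1}^n\nu(\{x_i-x_{i-1}\})$, and a path with $n=0$ has weight $1$. Let $G(x,y)$ be the total weight of the paths from $x$ to $y$ that stay in $I=[a,b]$; it is $0$ if $x$ or $y$ is outside $I$. As an operator on bounded functions on $I$, $G$ is the inverse of the kernel $(x,y)\mapsto(\delta_0-\nu)(\{y-x\})$. The next lemma shows that the two columns $G(\cdot,a)$ and $G(\cdot,b)$ determine $G$. It is the Gohberg--Semencul formula, and we include a proof because the steps need not lie on a lattice.

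\begin{lemma}\label{lem:GS}
For $x,y\in I$ we have $G(x,y)=G(a+b-y,a+b-x)$, and
\begin{equation}\label{eq:GS}
G(a,a)\,G(x,y)=\sum_{s\ge0}G(x-s,a)\,G(a,y-s)-\sum_{s>0}G(x-s,b)\,G(b,y-s).
\end{equation}
\end{lemma}

\begin{proof}
Taking the steps of a path in reverse order gives the first identity. In particular, $G(a,a)=G(b,b)$.

Consider the paths from $x$ to $y$ whose maximum and minimum differ by at most $b-a$. Those with minimum $a+s$ are exactly the paths in $I+s$ that visit $a+s$. Splitting at the first visit shows that their total weight is $G(x-s,a)G(a,y-s)/G(a,a)$. Similarly, those with maximum $b+s$ have total weight $G(x-s,b)G(b,y-s)/G(b,b)$. If the maximum of such a path exceeds $b$, then its minimum exceeds $a$. So the paths in $I$ are obtained by taking those with minimum at least $a$ and removing those with maximum above $b$. This is \eqref{eq:GS}. The sums converge because the paths starting at $x$ have finite total weight.
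\end{proof}

\begin{theorem}\label{thm:onecost}
Let $j$ be a consultant with finitely many signals, and let $\Gamma$ be the additive group generated by the finite values of his log-likelihood ratio $Z$. Let $c<\bar c_j$ be such that $d=d_j(c)$ exceeds every finite value of $|Z|$, and $2d\notin\Gamma$. Then there is a consultant $k$, not equivalent to $j$, with $V_k(\cdot,c)=V_j(\cdot,c)$ if and only if $j$ is revealing and has a silent signal.
\end{theorem}

By Lemma~\ref{lem:basic}(iii), the conditions on $c$ hold for all sufficiently small costs outside a countable set. The signal space of $k$ is unrestricted.

\begin{proof}
Suppose that $V_k(\cdot,c)=V_j(\cdot,c)$. The two consultants then share $I$ and $\kappa$, and \eqref{eq:kappa} holds for each of them, with possibly different constants. Let $G_j$ be the kernel defined above for $\nu_j$. By \eqref{eq:kappa} and \eqref{eq:bound}, $\kappa$ is purely atomic and
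\begin{equation}\label{eq:columns}
\kappa(\{x\})=\alpha G_j(x,a)+\beta G_j(x,b).
\end{equation}
The two terms are carried by $a+\Gamma$ and $b+\Gamma$. These cosets are disjoint, because $d\notin\Gamma$.

\emph{Step 1: On $(-d,d)$, the measure $\nu_k$ is carried by $\Gamma$.}
We treat $(0,d)$; the interval $(-d,0)$ is symmetric. On $(a,b)$ we have $\kappa=T_k\kappa\ge\kappa(\{b\})\,\nu_k(b-\cdot)$, so $\nu_k$ is purely atomic on $(0,d)$. Let $z\in(0,d)$ be one of its atoms. If $x$ is an atom of $\kappa$ and $x-z\in(a,b)$, then $x-z$ is also an atom of $\kappa$.

Suppose that $z\notin\Gamma$, and put $A=\{x:G_j(x,a)>0\}$ and $w=d-z>0$. The atom $b-z=a+w$ is not in $b+\Gamma$, so it belongs to $A$. In particular, $z\in d+\Gamma$.

We claim that some $x\in A$ exceeds $a+z$. Otherwise $A\subseteq[a,b-w]$. A path in $I$ of positive weight from $x\in A$ to $a$ stays in $A$, so its shift by $w$ stays in $I$ and ends at $a+w\in A$. Hence $A+w\subseteq A$, which is impossible for a bounded nonempty set.

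For such an $x$, the point $x-z$ is an atom of $\kappa$ in the coset $a-d+\Gamma$. Since $2d\notin\Gamma$, this coset is neither $a+\Gamma$ nor $b+\Gamma$, which contradicts \eqref{eq:columns}.

\emph{Step 2: The hypothesis of Lemma~\ref{lem:scale} holds.}
Let $G_k$ be the kernel for the restriction of $\nu_k$ to $(-d,d)$. In \eqref{eq:kappa} for $k$, steps with $|z|>d$ contribute nothing, and steps with $|z|=d$ only add mass at $a$ and $b$. Hence
\[ \kappa(\{x\})=\alpha'G_k(x,a)+\beta'G_k(x,b) \]
for some $\alpha',\beta'>0$. By Step~1, these terms are again carried by $a+\Gamma$ and $b+\Gamma$. Comparing with \eqref{eq:columns}, we see that $G_j(\cdot,a)$ is a positive multiple of $G_k(\cdot,a)$, and $G_j(\cdot,b)$ is a positive multiple of $G_k(\cdot,b)$. Both factors equal the same number $\lambda$, because $G(a,a)=G(b,b)$ for each kernel. Lemma~\ref{lem:GS} now gives $G_j=\lambda G_k$. Taking inverses, we obtain $\delta_0-\nu_k=\lambda(\delta_0-\nu_j)$ on $(-d,d)$.

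\emph{Step 3: The possible values of $\lambda$.}
Since $d$ exceeds the finite values of $|Z|$ for $j$, the equations \eqref{eq:tails} become
\begin{equation}\label{eq:tails2}
P^k_\ell(Z\ge d)=(\lambda-1)c/u_L,\qquad P^k_r(Z\le-d)=(\lambda-1)c/u_R.
\end{equation}
Thus $\lambda\ge1$. If $\lambda=1$, then $\nu_k$ has no mass outside $(-d,d)$, so $\nu_k=\nu_j$ and the consultants are equivalent.

Suppose that $\lambda>1$. From $1\ge 1-\nu_k(\{0\})=\lambda(1-\nu_j(\{0\}))$ we see that $j$ has a silent signal. Integrating $e^{z/2}$ against the identity of Step~2 gives
\[ \lambda P^j_r(Z=\infty)=P^k_r(|Z|\ge d), \]
which is positive by \eqref{eq:tails2}. Similarly $P^j_\ell(Z=-\infty)>0$, so $j$ is revealing.

Conversely, let $j$ be revealing and have a silent signal. Put $t_r=P^j_r(Z=\infty)$ and $t_\ell=P^j_\ell(Z=-\infty)$, and take $\lambda>1$ close to $1$. Define $k$ as follows. Multiply by $\lambda$ the probabilities of the signals with $0<|Z|<\infty$. Give silence the probability $1-\lambda(1-\nu_j(\{0\}))$. Replace the revealing signals by two signals $s_+$ and $s_-$ with
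\[
\begin{array}{ll}
P^k_r(s_+)=\lambda t_r-(\lambda-1)c/u_R, & P^k_\ell(s_+)=(\lambda-1)c/u_L,\\[2pt]
P^k_r(s_-)=(\lambda-1)c/u_R, & P^k_\ell(s_-)=\lambda t_\ell-(\lambda-1)c/u_L.
\end{array}
\]
For $\lambda$ close to $1$ these are probability distributions, with $Z(s_+)>d$ and $Z(s_-)<-d$. Lemma~\ref{lem:scale} gives $V_k(\cdot,c)=V_j(\cdot,c)$. Since $k$ never reveals the state, he is not equivalent to $j$.
\end{proof}

The arithmetic condition on the cost cannot simply be dropped.

\begin{example}
Let $u_R=u_L$ and $Q>0$. Let $j$ have no revealing signal, and let $\nu_j$ be even, with support $\{0,\pm Q,\dots,\pm4Q\}$. Choose $c$ such that $d_j(c)=5Q$. Then $F_j$ is even, and $\kappa$ is carried by the six points $a,a+Q,\dots,b$.

The even signed measures $\zeta$ on the support of $\nu_j$ with $\int e^{z/2}d\zeta=0$ form a space of dimension four. For each of them, the function $y\mapsto\int F_j(y+z)\,\zeta(dz)$ is even, and it is a linear combination of $e^{y/2}$ and $e^{-y/2}$ between any two consecutive points of the six. Three linear conditions therefore make it vanish on $I$, and some $\zeta\ne0$ satisfies them. For small $\ep\neq0$, the measure $\nu_j+\ep\zeta$ belongs to a consultant who is not equivalent to $j$. By Lemma~\ref{lem:basic}(iv), he has the same value as $j$ at cost $c$, for every prior.
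\end{example}

\subsection{Sets of consultants}\label{sec:sets}

So far we have compared one consultant with another. An observer may not know, however, how many consultants the investor has. We now ask whether a set of consultants can be mistaken for a single one.

\begin{definition}
A finite set $J$ of consultants \emph{imitates} $j$ if no member of $J$ is equivalent to $j$, and $V_J(p,c)=V_j(p,c)$ for every $p$ and every $c$. The \emph{grades for $r$} of a consultant with finitely many signals are the distinct values of $Z$ in $(0,\infty]$. His \emph{grades for $\ell$} are the distinct values of $Z$ in $[-\infty,0)$.
\end{definition}

If $J$ imitates $j$, then each $k\in J$ satisfies $V_k\le V_j$. By Theorem~\ref{thm:thresholds}, the inequality is strict at some prior and cost. In this sense every member of $J$ is inferior to $j$.

\begin{theorem}\label{thm:sets}
Let $j$ be a consultant with finitely many signals.
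\begin{itemize}
\item[(i)] If $j$ has at least two grades for each state, then he is imitated by a set of three consultants. They have finitely many signals and do not depend on $u_R$ and $u_L$.
\item[(ii)] If $j$ has exactly one grade for each state, then no finite set of consultants imitates him.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $z_+>0>z_-$ be the two grades closest to $0$. Both are finite. Let $k_+$ be obtained from $j$ by merging all signals with $Z>0$ into one, and let $k_-$ be obtained by merging all signals with $Z<0$. Neither is equivalent to $j$, since each has a single grade for one of the states.

The signals with $Z=z_+$ are more likely in state $r$, and those with $Z=z_-$ are more likely in state $\ell$. We can therefore choose $\rho_+,\rho_-\in(0,1]$ such that
\[ m=1+\rho_+P^j_\omega(Z=z_+)+\rho_-P^j_\omega(Z=z_-) \]
does not depend on the state $\omega$. The third consultant, $k_0$, is silent with probability $1-1/m$. Otherwise he draws a signal from $j$ and, if it has $Z=z_\pm$, he draws a second one with probability $\rho_\pm$. He reports all that he drew. Then
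\[ \nu_{k_0}-\delta_0=\xi*(\nu_j-\delta_0),\qquad\text{where}\quad \xi=\frac1m\Bigl(\delta_0+\rho_+\nu_j(\{z_+\})\delta_{z_+}+\rho_-\nu_j(\{z_-\})\delta_{z_-}\Bigr). \]
In particular, $\nu_{k_0}(\dR)<1$. Also $(\nu_{k_0}-\nu_j)*U_j=\delta_0-\xi\ne0$, so $k_0$ is not equivalent to $j$. By the choice of $m$ we have $\int e^{\pm z/2}d\xi=1$, and hence $\int h(y+z)\,\xi(dz)=h(y)$.

Fix $c$, and for each consultant $k$ put $H_k=ch+T_kF_j-F_j$. By \eqref{eq:bellman}, $H_j\ge0$. Jensen's inequality gives $H_{k_\pm}\ge H_j\ge0$, and
\[ H_{k_0}(y)=\int H_j(y+z)\,\xi(dz)\ge0. \]
Now let $c<\bar c_j$ and $y\in I$. Recall that $H_j=0$ on $I$.
\begin{itemize}
\item If $y+z_+\ge b$, then all the posteriors merged by $k_+$ lie in $[p_R,1]$, where $\Lambda_j$ is affine. So $H_{k_+}(y)=H_j(y)=0$.
\item If $y+z_-\le a$, then $H_{k_-}(y)=0$ for the same reason.
\item Otherwise $y$, $y+z_+$, and $y+z_-$ all lie in $I$, so $H_{k_0}(y)=0$.
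\end{itemize}
Thus, at every cost, $\Lambda_j$ solves \eqref{eq:bellman} for $J=\{k_-,k_0,k_+\}$. By Lemma~\ref{lem:basic}(i), $V_J=V_j$.

(ii) Suppose that $V_J=V_j$. Take $c<\bar c_j$ such that $d=d_j(c)$ is smaller than the absolute values of both grades. On $(a,b)$, equation \eqref{eq:kappa} reads $\kappa=\nu_j(\{0\})\kappa$. So $\kappa$ vanishes there, and $\Lambda_j$ is affine on $[p_L,p_R]$.

For each $k\in J$, the function $c+E_k\Lambda_j-\Lambda_j$ is concave on $[p_L,p_R]$. By \eqref{eq:bellman} for $J$, it is nonnegative, and for some $k\in J$ it vanishes at the interior point $p^*$. For this $k$ it vanishes on the whole interval, so $V_k(\cdot,c)=V_j(\cdot,c)$ by Lemma~\ref{lem:basic}(iv).

Equation \eqref{eq:kappa} for $k$ gives $T_k\kappa=0$ on $(a,b)$. Since $\kappa$ has atoms at $a$ and $b$, the measure $\nu_k$ has no mass on $\{0<|z|<d\}$. Lemma~\ref{lem:scale} therefore applies with $\lambda=(1-\nu_k(\{0\}))/(1-\nu_j(\{0\}))$, and yields
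\begin{align*}
P^k_\ell(Z>0)-\lambda P^j_\ell(Z>0)&=(\lambda-1)c/u_L,\\
P^k_r(Z<0)-\lambda P^j_r(Z<0)&=(\lambda-1)c/u_R.
\end{align*}
For a given $k$, neither $\lambda$ nor the left-hand sides depend on $c$. Since $J$ is finite, some $k$ arises for two different costs, and for this $k$ we get $\lambda=1$.

It follows that in each state the sign of $Z$ has the same distribution for $k$ as for $j$. As $j$ has one grade for each state, an investor who keeps only this sign from each signal of $k$ faces a consultant equivalent to $j$. Hence $V_j\le V_k\le V_J=V_j$. By Theorem~\ref{thm:thresholds}, $k$ is equivalent to $j$, so $J$ does not imitate $j$.
\end{proof}

\begin{example}
Suppose that $j$ recommends one of the investments, either strongly or weakly. In each state he is strongly right with probability $0.4$, weakly right with probability $0.3$, weakly wrong with probability $0.2$, and strongly wrong with probability $0.1$. We can take $\rho_+=\rho_-=1$ and $m=3/2$. Consultant $k_+$ does not report the strength of a recommendation of $R$, and $k_-$ does not report the strength of a recommendation of $L$. Consultant $k_0$ is silent one third of the time; otherwise he gives a recommendation of $j$, and adds a second one if the first is weak. No observation of values or thresholds distinguishes these three consultants together from $j$ alone.
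\end{example}

\begin{remark}
Part (ii) of Theorem~\ref{thm:sets} covers all consultants with two signals, and all the consultants in the three-signal problems of Cornfeld, Lehrer, and Solan (2024). The theorem does not cover a consultant with one grade for one state and several grades for the other. We do not have a characterization of the consultants of this type who can be imitated.
\end{remark}

\begin{thebibliography}{99}
\bibitem{ABG} Arrow, K. J., D. Blackwell, and M. A. Girshick (1949). ``Bayes and minimax solutions of sequential decision problems''. \emph{Econometrica} 17, pp. 213--244.
\bibitem{B} Blackwell, D. (1953). ``Equivalent comparisons of experiments''. \emph{The Annals of Mathematical Statistics} 24, pp. 265--272.
\bibitem{C} Chernoff, H. (1959). ``Sequential design of experiments''. \emph{The Annals of Mathematical Statistics} 30, pp. 755--770.
\bibitem{CLS} Cornfeld, Y., E. Lehrer, and E. Solan (2024). ``Choosing a consultant in a dynamic investment problem''. arXiv:2404.19507.
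\bibitem{EH} Ekstr\"om, E. and D. Hobson (2011). ``Recovering a time-homogeneous stock price process from perpetual option prices''. \emph{The Annals of Applied Probability} 21, pp. 1102--1135.
\bibitem{GS} Gohberg, I. and A. Semencul (1972). ``On the inversion of finite Toeplitz matrices and their continuous analogs''. \emph{Matematicheskie Issledovaniya} 7(2), pp. 201--223.
\bibitem{HK} Hobson, D. and M. Klimmek (2010). ``Constructing time-homogeneous generalised diffusions consistent with optimal stopping values''. arXiv:1005.0160.
\bibitem{K} Klimmek, M. (2013). ``Parameter dependent optimal thresholds, indifference levels and inverse optimal stopping problems''. arXiv:1302.2769.
\bibitem{KS} Kruse, T. and P. Strack (2019). ``An inverse optimal stopping problem for diffusion processes''. \emph{Mathematics of Operations Research} 44, pp. 423--439.
\bibitem{Kw} Kwa\'snicki, M. (2020). ``Random walks are determined by their trace on the positive half-line''. \emph{Annales Henri Lebesgue} 3, pp. 1389--1397.
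\bibitem{LL} Li, Z. and T. Liu (2026). ``Ranking experiments under sequential sampling''. arXiv:2608.19897.
\bibitem{L} Lorden, G. (1977). ``Nearly-optimal sequential tests for finitely many parameter values''. \emph{The Annals of Statistics} 5, pp. 1--21.
\bibitem{PK} Pattanayak, K. and V. Krishnamurthy (2020). ``Necessary and sufficient conditions for inverse reinforcement learning of Bayesian stopping time problems''. arXiv:2007.03481.
\bibitem{S} Simon, B. (1999). ``A new approach to inverse spectral theory, I. Fundamental formalism''. \emph{Annals of Mathematics} 150, pp. 1029--1057.
\bibitem{W} Wald, A. (1945). ``Sequential tests of statistical hypotheses''. \emph{The Annals of Mathematical Statistics} 16, pp. 117--186.
\bibitem{WW} Wald, A. and J. Wolfowitz (1948). ``Optimum character of the sequential probability ratio test''. \emph{The Annals of Mathematical Statistics} 19, pp. 326--339.
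\bibitem{We} Weiss, L. (1956). ``On the uniqueness of Wald sequential tests''. \emph{The Annals of Mathematical Statistics} 27, pp. 1178--1181.
\end{thebibliography}

\appendix

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:basic}}\label{app}

(i) A solution of \eqref{eq:bellman} between $0$ and $\Lambda_0$ has a bounded transform, which is a fixed point of the map
\[ F\mapsto\min\Bigl\{\widehat\Lambda_0,\ \min_{j\in J}\,(ch+T_jF)\Bigr\}. \]
This map contracts the supremum distance by the factor $\max_{j\in J}\nu_j(\dR)<1$.

(ii) Let $c\ge\bar c_j$. The function $c+E_j\Lambda_0-\Lambda_0$ is concave on $[0,p^*]$ and on $[p^*,1]$, and it is nonnegative at $0$, $p^*$, and $1$. So it is nonnegative everywhere, and $\Lambda_j=\Lambda_0$ by (i).

For $c\le\bar c_j$, consider
\[ \phi(p,c)=c+E_j\Lambda_j(p,c)-pu_R. \]
As a function of $p$ it is concave, and it is continuous on $[0,1]$ because $0\le E_j\Lambda_j\le\Lambda_0$. It equals $c>0$ at $p=0$. At $p=1$ it equals $c-u_R$, which is negative since $\bar c_j\le p^*u_R$. Hence it has a unique zero $p_L$, and it is positive to the left of $p_L$ and negative to the right.

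If $c<\bar c_j$, then $\phi(p^*,c)\le c-\bar c_j<0$, so $p_L<p^*$. The symmetric argument with $(1-p)u_L$ gives $p_R>p^*$. Thus $c+E_j\Lambda_j<\Lambda_0$ exactly on $(p_L,p_R)$, with equality at the two endpoints. Together with \eqref{eq:bellman}, this proves \eqref{eq:F}.

(iii) The function $\phi$ is concave, hence continuous, in $c$, and it is strictly increasing in $c$. Since it changes sign at $p_L$, the threshold $p_L$ is continuous and strictly increasing on $(0,\bar c_j]$, with $p_L(\bar c_j)=p^*$.

Iterating \eqref{eq:bellman} gives $\Lambda_j\le nc+E_j^n\Lambda_0$ for every $n$, and $E_j^n\Lambda_0\to0$ because $\nu_j(\dR)<1$. Therefore $\phi(p,c)\to-pu_R$ as $c\to0$, and so $p_L\to0$. The threshold $p_R$ is treated in the same way.

(iv) If the values agree, then the thresholds agree, and \eqref{eq:F} for both consultants gives $T_kF_j=T_jF_j$ on $I$. Conversely, suppose that this identity holds. The concave function $c+E_k\Lambda_j$ then equals $\Lambda_j$ on $[p_L,p_R]$, and it exceeds $\Lambda_0$ at $0$ and at $1$. Since $\Lambda_0$ is affine on $[0,p_L]$ and on $[p_R,1]$, the function is at least $\Lambda_0$ on both intervals. So $\Lambda_j$ solves \eqref{eq:bellman} for $\{k\}$, and (i) completes the proof. \qed

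\end{document}
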